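# Half of the Fibers in Every Mode: Sharp Thresholds for Multi-Mode Outlier Robust Tensor Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Outliers in a tensor often occupy whole fibers, and fibers of several modes can fail together. We determine how much of this corruption a low-rank tensor can survive when the locations are random and the values are adversarial. The threshold is one half of the fibers *in every mode at once*. A tensor of order $K$ can therefore be recovered when nearly a fraction $1-2^{-K}$ of its entries has been replaced, even by the entries of another low-rank tensor. More generally, we find the thresholds for exact and for almost exact recovery under every mixture of entry, fiber and higher-dimensional outliers smaller than a slice. Almost exact recovery holds up to the optimal order of tensor ring rank, without incoherence. Exact recovery is achieved in polynomial time for incoherent tensors whose rank is at most a small power of the side length, and it is stable under noise. For bounded rank and coherence, the time is nearly linear in the side length. In contrast, the usual convex programs, including those based on latent group sparsity, fail once the rate per mode exceeds $1-2^{-1/K}$.

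## 1 Introduction

A faulty sensor rarely damages a single entry of a tensor. It damages a row, a column or a tube, and different faults act along different modes. Qiu et al. (2024) formulated this as multi-mode outlier robust tensor decomposition. They combined a tensor ring (TR) nuclear norm with a latent group sparsity norm and bounded the estimation error. Their bound stays positive when the dense noise vanishes, so it does not say when the clean tensor is determined by the data.

Suppose that a fraction $\rho$ of the fibers fails in each of the $K$ modes. Only a fraction $(1-\rho)^K$ of the entries stays clean. An adversary can fill all other entries from a second low-rank tensor. This decoy fits more entries than the truth as soon as $\rho>1-2^{-1/K}\approx(\ln 2)/K$. One might conclude that the tolerable rate must decrease with the order. This leads to two questions:

**Q1:** For which outlier rates is the low-rank tensor determined by the observation?

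**Q2:** Can a polynomial-time algorithm reach those rates?

We answer both. The tolerable rate does not decrease with $K$. The decoy fits more entries, but the fibers that must be discarded to justify it cannot look like a random minority in every mode. Our estimators search for a low-rank tensor together with a *quasirandom* outlier pattern. The contributions are as follows.

- We give sharp thresholds for almost exact and for exact recovery (Theorems 1, 2 and 4). For fiber outliers both equal $1/2$ per mode. When outliers of different dimensions are mixed, they can differ.
- We attain the exact threshold by one semidefinite program (Theorem 2). A local version recovers any given entry from a subtensor whose size does not depend on the side length (Theorem 3).
- We show that a broad class of convex programs, with any tuning, has constant error once more than half of the entries are corrupted (Theorem 5).

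## 2 Notations and Preliminaries

The order $K\ge3$ is fixed. Tensors are real functions on $[d]^K$, and $D=d^K$. For $J\subseteq[K]$, $x_J$ is the restriction of an index $x$ to $J$. We write $x^{l\to u}$ for $x$ with its $l$th coordinate replaced by $u$. A function *omits* $l$ if it does not depend on $x_l$. A *slice* is a set $\Sigma=\{x:x_j=i\}$. The symbols $\mathbb E$ and $\mathbb E_\Sigma$ denote uniform averages over indices, and $\mathbf 1$ is the all-ones tensor. A $d\times d$ matrix with subscript $k$ acts on mode $k$, so matrices with different subscripts commute.

**Definition 1** (TR rank; Zhao et al. 2016). A tensor has TR rank at most $r$ if $\mathcal X(x)=\operatorname{tr}(G_1(x_1)\cdots G_K(x_K))$ for some $r\times r$ matrices $G_k(i)$.

**Definition 2** (Incoherence). Let $P_k$ be the orthogonal projector onto the span of the mode-$k$ fibers of $\mathcal T$. For $\kappa\ge1$, the tensor is *$\kappa$-incoherent* if $P_k(i,i)\le\kappa/d$ for all $k$ and $i$.

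The parameter $\kappa$ combines rank and coherence. If the fiber spans have the usual coherence $\mu$, one may take $\kappa=\mu r^2$ for TR rank $r$, and $\kappa=\mu r$ for Tucker or CP rank $r$.

**Definition 3** (Box average; see Gowers 2007). For $g:[d]^J\to\mathbb R$, let
$$\square(g)=\mathbb E_{z^0,z^1\in[d]^J}\prod_{\omega\in\{0,1\}^J}g\big((z_l^{\omega_l})_{l\in J}\big).$$

**Definition 4** (Pseudo-expectation; see Barak et al. 2012). Fix polynomial constraints $h_i=0$, $q_i\ge0$ and a degree $L$. Write $f\preceq f'$ if $f'-f$ is a sum of terms of degree at most $L$, each of which is a multiple of some $h_i$, or a square times a product of at most $L$ of the $q_i$. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $L$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f\ge0$ whenever $f\succeq0$.

For fixed $L$, pseudo-expectations form the feasible set of a semidefinite program (SDP) of polynomial size. Evaluation at any solution of the constraints is a feasible point.

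We use two published results besides the inequalities of Hoeffding and McDiarmid.

**Lemma 1** (Rónyai, Babai, and Ganapathy 2001). *Let $f_1,\dots,f_n$ be polynomials of degree at most $s$ in $m$ variables. As $y$ ranges over $\mathbb R^m$, the set $\{i:f_i(y)\neq0\}$ takes at most $\binom{ns+m}{m}$ values.*

**Lemma 2** (Matrix Chernoff bound without replacement; Tropp 2011). *Let $u_1,\dots,u_d\in\mathbb R^m$ satisfy $\sum_iu_iu_i^\top=I$ and $\|u_i\|^2\le\kappa/d$. For a uniformly random $t$-subset $A\subseteq[d]$, the least eigenvalue of $\sum_{i\in A}u_iu_i^\top$ is at least $t/(2d)$ with probability at least $1-me^{-t/(8\kappa)}$.*

## 3 Recovery with Quasirandom Outlier Patterns

### 3.1 Observation Model

A *cell of type* $J\subseteq[K]$ is a set of indices obtained by fixing $x_J$. Entries have type $[K]$, and mode-$k$ fibers have type $[K]\setminus\{k\}$.

**Assumption 1.** The tensor $\mathcal T$ is fixed. Each cell of type $J$ is then corrupted with probability $\rho_J=1-p_J$, independently over all cells and types. We take $\rho_J=0$ for $|J|\le1$, since a destroyed slice cannot be recovered.

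Call $J$ *active* if $\rho_J>0$. A *pattern* is a family of arrays $a_J:[d]^J\to\{0,1\}$, with $a_J\equiv1$ for inactive $J$. The value $1$ marks an intact cell, so
$$w(x)=\prod_Ja_J(x_J)$$
marks the clean entries. Stars denote the true pattern.

**Assumption 2.** The observation satisfies
$$\mathcal Y(x)=\mathcal T(x)+\mathcal E(x)\qquad\text{whenever }w^*(x)=1,\tag{1}$$
where $\mathbb E_\Sigma\,\mathcal E^2\le\sigma^2$ on every slice $\Sigma$.

The other entries of $\mathcal Y$ are arbitrary. They and $\mathcal E$ may depend on $\mathcal T$ and on the whole pattern. Some restriction on locations is needed for exact recovery, because a fraction $1/d$ of the fibers of one mode suffices to cover a slice.

On a slice $\Sigma=\{x_j=i\}$, cells of types $J$ and $J\cup\{j\}$ have the same shape. For $J\subseteq[K]\setminus\{j\}$ we merge them:
$$b^\Sigma_J(x_J)=a_J(x_J)\,a_{J\cup\{j\}}(x_J,i),\qquad \pi^\Sigma_J=p_J\,p_{J\cup\{j\}}.\tag{2}$$
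Then $w=\prod_Jb_J^\Sigma$ on $\Sigma$. For the true pattern, each $b_J^{\Sigma*}$ has independent Bernoulli$(\pi_J^\Sigma)$ entries.

The thresholds are conditions on the vertices and the edges of the cube of types:
$$p_J\ge\tfrac12+\varepsilon\quad\text{for all }J,\tag{V}$$
$$p_J\,p_{J\cup\{j\}}\ge\tfrac12+\varepsilon\quad\text{for all }J\text{ and }j\notin J.\tag{E}$$
Condition (E) implies (V). Throughout, $\varepsilon>0$, and $C$ denotes constants that depend only on $K$ and $\varepsilon$. The estimators need only upper bounds on the rates that satisfy the relevant condition. Indeed, additional random cells can be declared corrupted without changing $\mathcal Y$.

### 3.2 A Combinatorial Estimator

A *test* of type $J$ is a function on $[d]^J$ of the form
$$\phi=1\{\mathcal Z\ne\mathcal Z'\}\prod_{l\in J}f_l ,$$
where $\mathcal Z,\mathcal Z'$ have order $|J|$ and TR rank at most $r$, and each $f_l$ is $\{0,1\}$-valued and omits $l$. A pattern is *$\eta_0$-regular* if $|\mathbb E\,(a_J-p_J)\phi|\le\eta_0$ for every active $J$ and every test $\phi$ of type $J$.

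The first estimator returns any tensor $\hat{\mathcal T}$ of TR rank at most $r$ such that $w\cdot(\mathcal Y-\hat{\mathcal T})=0$ for some $\eta_0$-regular pattern.

### 3.3 A Semidefinite Estimator

Put $N=2^K$ and $\eta=2d^{-1/N}$. The variables are a tensor $\mathcal X$, symmetric $d\times d$ matrices $Q_1,\dots,Q_K$, and a pattern $a$. The constraints are as follows.

**(C1)** $a_J^2=a_J$ entrywise, $Q_k^2=Q_k$, $Q_k(i,i)\le\kappa/d$ and $Q_k\mathcal X=\mathcal X$.

**(C2)** $\mathbb E_\Sigma\,w\,(\mathcal Y-\mathcal X)^2\le\sigma^2$ for every slice $\Sigma$.

**(C3)** $\square(g)\le\eta^{2^{|J|}}$ for each of the arrays $g=a_J-p_J$ and $g=b_J^\Sigma-\pi_J^\Sigma$ with $|J|\ge2$.

**(C4)** For every slice $\Sigma=\{x_j=i\}$, every $l\ne j$ and all $u,u'\in[d]$,
$$-\eta\kappa^2\le\mathbb E_y\big(b^\Sigma_{\{l\}}(y)-\pi^\Sigma_{\{l\}}\big)\,d^2Q_l(y,u)Q_l(y,u')\le\eta\kappa^2 .$$

Constraint (C3) asks the pattern to be quasirandom, globally and on each slice. Constraint (C4) plays the same role for arrays with one index, where the box average is too weak.

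The second estimator finds any pseudo-expectation for (C1)–(C4), of a sufficiently large degree $L=L(K)$, and returns $\hat{\mathcal T}=\tilde{\mathbb E}\mathcal X$. This is an SDP of size $d^{O_K(1)}$. Statements about exact output refer to exact solutions of the SDP. Finite precision is discussed at the end of Appendix A.3.

## 4 Theoretical Recovery Performance

We begin with Q1. The first result needs no incoherence and no bound on the entries.

**Theorem 1** (Almost exact recovery). *Assume (V) and $\sigma=0$. Let $s$ be the smallest size of an active type, and suppose that $\nu=r^2/d^{s-1}\le1$. For a suitable $\eta_0$, the following holds with probability at least $1-e^{-d}$. For every $\mathcal T$ of TR rank at most $r$ and every $\mathcal Y$ satisfying (1), the combinatorial estimator exists and*
$$\frac1D\,\big|\{x:\hat{\mathcal T}(x)\ne\mathcal T(x)\}\big|\le C\sqrt{\nu\log(e/\nu)+1/d}.$$

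The proof is in Appendix A.2. For fiber outliers, all but a vanishing fraction of the entries are recovered exactly whenever $r^2=o(d^{K-2})$. For $K\ge5$ this includes ranks far above $d$.

The main theorem recovers every entry and answers Q2.

**Theorem 2** (Exact and stable recovery in polynomial time). *Assume (E). Let $\mathcal T$ be $\kappa$-incoherent, with $d\ge C\kappa^{(K+5)2^K}$. With probability at least $1-e^{-\sqrt d}$, the following holds for every $\mathcal Y$ allowed by Assumption 2. The SDP is feasible, and every feasible point satisfies*
$$\frac1D\|\hat{\mathcal T}-\mathcal T\|_F^2\le C\sigma^2,\qquad \|\hat{\mathcal T}-\mathcal T\|_\infty^2\le C\kappa^{K+1}\sigma^2 .$$
*In particular, $\hat{\mathcal T}=\mathcal T$ when $\sigma=0$.*

The proof is in Appendix A.3. Neither bound involves the magnitude of the outliers or a condition number. The first is optimal up to the constant under Assumption 2, because $(\mathcal T,\mathcal E)=(\sigma\mathbf 1,0)$ and $(0,\sigma\mathbf 1)$ give the same data.

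Theorem 2 only requires the side length to exceed a power of $\kappa$. It can therefore be applied to small subtensors.

**Theorem 3** (Local recovery). *Assume (E) and $\sigma=0$, and let $\mathcal T$ be $\kappa$-incoherent. Let $0<\delta\le1/2$, and suppose that*
$$t=\big\lceil C\big(\kappa^{(K+5)2^K}+\log^2(1/\delta)\big)\big\rceil<d .$$

*(a) Any given entry of $\mathcal T$ can be computed with probability at least $1-\delta$, by reading $(t+1)^K$ entries of $\mathcal Y$ and solving one SDP of size $t^{O_K(1)}$.*

*(b) For $\delta=d^{-2}$, an exact Tucker decomposition of $\mathcal T$ can be computed with probability at least $1-1/d$, using $d$ such programs and $d\,t^{O_K(1)}$ further arithmetic operations.*

The proof is in Appendix A.4. For bounded $\kappa$, the total work in (b) is $d\operatorname{polylog}d$, although $\mathcal Y$ has $d^K$ entries.

Both thresholds are sharp, and so is the order of the rank in Theorem 1.

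**Theorem 4** (Converse). *Let $\sigma=0$. For any estimator, each statement below holds for some tensor $\mathcal T$ of the stated kind and some choice of outlier values.*

*(a) If $p_J\le1/2$ for some $J$, the expected fraction of wrong entries is at least $1/2$. Here $\mathcal T$ has rank one and is $1$-incoherent.*

*(b) If $p_Jp_{J\cup\{j\}}\le1/2$ for some $j\notin J$, exact recovery has probability at most $1/2$. Again $\mathcal T$ has rank one and is $1$-incoherent.*

*(c) If $J$ is active and $r\ge2d^{(|J|-1)/2}$, the expected fraction of wrong entries is at least $\rho_J/2$. Here $\mathcal T$ has TR rank at most $r$.*

Finally, no choice of norms within the usual convex approach reaches these thresholds.

**Theorem 5** (A barrier for convex decomposition). *Let $\Phi$ and $\Psi$ be convex functions of a tensor with values in $[0,\infty]$, both invariant under cyclic shifts of each index. Suppose that $\Phi$ is also invariant under sign changes of individual entries, and that $\Psi$ vanishes exactly at $0$. Let $\mathcal T=\mathbf 1$, and obtain $\mathcal Y$ by setting a fraction $\beta>1/2$ of its entries to zero. Then every minimizer of $\Phi(\mathcal Y-\mathcal X)+\Psi(\mathcal X)$ with finite value satisfies*
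$$\mathbb E\,|\mathcal X-\mathcal T|\ge\beta-\tfrac12 .$$

Theorems 4 and 5 are proved in Appendix A.5. Theorem 5 covers the program of Qiu et al. (2024) for all values of its parameters. There $\Psi$ is the TR nuclear norm penalty with its entrywise constraint, and $\Phi$ results from minimizing over the latent outlier components. It also covers the convex $\ell_1$ and group-norm programs of Goldfarb and Qin (2014), Lu et al. (2020) and Hu and Work (2020).

## 5 Consequences for Common Outlier Patterns

Under Assumption 1, the fraction of corrupted entries has mean $1-\prod_Jp_J$. Its variance is at most $K/d$, since entries that differ in every coordinate are corrupted independently. Table 1 evaluates the theorems when all active types have the same rate.

| Outliers | Convex programs fail above | Exact threshold | Almost exact threshold | Entries corrupted at the exact threshold |
|---|---|---|---|---|
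| Rows, columns, tubes ($K=3$) | 0.206 | 1/2 | 1/2 | 87.5% |
| All fibers ($K=4$) | 0.159 | 1/2 | 1/2 | 93.75% |
| All fibers (any $K$) | $1-2^{-1/K}$ | 1/2 | 1/2 | $1-2^{-K}$ |
| Fibers and entries ($K=3$) | 0.159 | 0.293 | 1/2 | 75% |

Table 1: Critical rates per type. Decimal rates are rounded.

**Mixed outliers.** Let mode-$k$ fibers fail at rate $\rho_k$ and single entries at rate $\rho_0$. Exact recovery is possible precisely when
$$(1-\rho_0)(1-\rho_k)>1/2\quad\text{for every }k.$$
Thus entry outliers reduce the tolerance for fibers, while fibers in one mode do not reduce the tolerance in another.

**Outlier detection.** When $\sigma=0$, Theorem 2 also recovers the outlier tensor $\mathcal Y-\mathcal T$. Suppose that only fibers fail and that every corrupted entry is changed. Along an intact fiber, entries are clean independently with probability at least $2^{1-K}$. With high probability, the corrupted fibers are therefore exactly those on which $\mathcal Y-\hat{\mathcal T}$ has no zero.

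## 6 Related Works

Exact recovery from entrywise outliers was proved for matrices by Candès et al. (2011). Tensor versions include Anandkumar et al. (2016), Driggs, Becker, and Boyd-Graber (2019) and Lu et al. (2020). Gong, Lai, and Ma (2026) study the factorized matrix problem with random outlier locations. Qin and Zhu (2024) recover tensor trains when nearly half of a set of Gaussian measurements is corrupted. In all of these results, most observations are clean.

Ganesh et al. (2010), Chen et al. (2013) and d'Orsi et al. (2022) allow most entries to be corrupted, but rely on random signs or symmetric noise. This excludes a planted decoy. For an adversarial majority without structure, one generally has to return a list of candidates (Karmalkar, Klivans, and Kothari 2019). Here the geometry of the cells makes the answer unique.

Outliers along one mode are treated by Xu, Caramanis, and Sanghavi (2012), Zhou and Feng (2017) and Hu and Work (2020). The multi-mode problem is due to Qiu et al. (2024), which is the closest work. To our knowledge, no recovery threshold was known for it.

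Several tools in our proofs are standard. The repeated Cauchy–Schwarz argument and the one-factor-at-a-time counting come from communication complexity and hypergraph regularity (Babai, Nisan, and Szegedy 1992; Gowers 2007). Turning an identifiability proof with Boolean inlier variables into an SDP follows Hopkins and Li (2018) and Kothari, Steinhardt, and Steurer (2018). The last step of Theorem 3 is a fiber CUR decomposition (Caiafa and Cichocki 2010; Cai et al. 2021). We add a counting inequality for two arbitrarily dependent patterns, and a passage from slice averages to single entries that makes recovery exact.

## 7 Conclusions and Discussions

Random multi-mode outliers with adversarial values can be removed from almost all entries when each type has rate below one half. They can be removed from all entries when the same holds for the merged types on every slice. Both conditions are necessary, and the second is attained in polynomial time.

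**Limitations.** The estimator of Theorem 1 is not efficient. The rank allowed in Theorem 2 is a very small power of $d$, and we do not know whether this gap is necessary. The SDP has high degree and is not proposed as a practical solver. No experiments are reported. The noise bounds treat $\mathcal E$ as adversarial and do not exploit its possible independence.

## Appendix A: Proofs

### A.1 A Counting Inequality for Two Patterns

Call a polynomial $b$ *Boolean* if $b^2=b$ modulo the constraints. Then $0\preceq b\preceq1$, and products of Boolean polynomials are Boolean. The next lemma holds for polynomials with $\preceq$, and for numbers with $\le$.

**Lemma 3.** *Let $J$ range over a family of distinct nonempty sets of coordinates. Let $b_J,b_J^*$ be Boolean arrays indexed by $x_J$, let $\pi_J\in(1/2,1]$, and put*
$$g_J=b_J-\pi_J,\qquad g_J^*=b_J^*-\pi_J,\qquad \gamma=\prod_J(2\pi_J-1).$$
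*If $F\succeq0$ entrywise, then*
$$\gamma\,\mathbb EF\preceq\mathbb E\Big[F\prod_Jb_Jb_J^*\Big]-\sum_Jc_J\,\mathbb E\big[(g_J+g_J^*)v_JF\big].\tag{3}$$
*Here $0<c_J\le1$, and $v_J$ is a product of some of the given arrays, each of which omits a coordinate of $J$.*

*Proof.* List the sets as $J_1,\dots,J_n$ in order of nonincreasing size, and index the arrays accordingly. Put $W_h=\prod_{i\ge h}b_ib_i^*$ and $W_{n+1}=1$. No later set contains $J_h$, so $v_h=W_{h+1}$ has the stated property.

Since $(1-b_h)(1-b_h^*)\succeq0$,
$$b_hb_h^*\succeq b_h+b_h^*-1=(2\pi_h-1)+g_h+g_h^* .$$
Multiplying by $W_{h+1}F\succeq0$ and averaging gives
$$\mathbb E[W_hF]\succeq(2\pi_h-1)\,\mathbb E[W_{h+1}F]+\mathbb E[(g_h+g_h^*)v_hF].$$
Multiply by $c_h=\prod_{i<h}(2\pi_i-1)$ and sum over $h$. The sum telescopes to (3). ∎

In every application below, $\gamma\ge(2\varepsilon)^{2^K}$.

### A.2 Proof of Theorem 1

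We first count the tests. Fix an active $J$, and put $k=|J|$, $n=d^k$ and $m=2kdr^2$. The entries of $\mathcal Z-\mathcal Z'$ are $n$ polynomials of degree $k$ in the $m$ entries of the cores. By Lemma 1, there are at most $(e(1+nk/m))^m$ sets $\{\mathcal Z\ne\mathcal Z'\}$. There are $2^{kn/d}$ choices of $(f_l)_{l\in J}$.

We have $m/n=2kr^2/d^{k-1}$ and $r^2/d^{k-1}\le\nu$. Also, $y\log(e/y)$ increases on $(0,1]$. Hence the number of tests is at most $e^{C_1n\xi}$, where
$$\xi=\nu\log(e/\nu)+1/d$$
and $C_1$ depends only on $K$.

Choose $\eta_0^2=(C_1+K+2)\xi$. By Hoeffding's inequality, $a_J^*$ violates a given test with probability at most $2e^{-2n\eta_0^2}$. Since $n\xi\ge d$, a union bound shows that $a^*$ is $\eta_0$-regular with probability at least $1-e^{-d}$. This event does not depend on $\mathcal T$. On it, $(\mathcal T,a^*)$ is a candidate, so the estimator exists.

Let $(\hat{\mathcal T},a)$ be any candidate, and put $F=1\{\hat{\mathcal T}\ne\mathcal T\}$. Both tensors equal $\mathcal Y$ where $ww^*=1$, so $Fww^*=0$. Apply Lemma 3 to $a_J,a_J^*$ over the active types, with $\pi_J=p_J$.

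Fix the coordinates outside $J$. The restricted tensors still have TR rank at most $r$, because the fixed matrices can be absorbed into neighboring cores. Thus $v_JF$ restricts to a test of type $J$. Regularity bounds the $J$th error term in (3) by $2\eta_0$. Therefore $\gamma\,\mathbb EF\le2^{K+1}\eta_0$. ∎

### A.3 Proof of Theorem 2

We first show that the truth is feasible. We then bound the entrywise error by the slice errors, and the slice errors by the noise plus a small multiple of the entrywise error.

**Lemma 4.** *For $d\ge C$, with probability at least $1-e^{-\sqrt d}$, the point $(\mathcal X,Q,a)=(\mathcal T,P,a^*)$ satisfies (C1)–(C4) for every allowed $\mathcal Y$.*

*Proof.* Constraints (C1) and (C2) hold by assumption.

An array $g$ in (C3) has independent centered entries in $[-1,1]$. Let $k=|J|$. A term of $\square(g)$ has mean zero unless $z_l^0=z_l^1$ for some $l$, so the mean of $\square(g)$ is at most $k/d$. Changing one entry of $g$ changes $\square(g)$ by at most $2^{k+1}/d^k$. McDiarmid's inequality gives
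$$\Pr\big(\square(g)>k/d+y\big)\le\exp\big(-y^2d^k/(2\cdot4^k)\big).$$
Take $y=\eta^{2^k}-k/d$. For $k=2$ we have $y\ge d^{-1/2}$, because $N\ge8$. For $3\le k\le K$ we have $y\ge1/d$. In both cases the probability is at most $\exp(-d/(2\cdot4^K))$.

For (C4), note that $|dP_l(y,u)|\le\kappa$. By Hoeffding's inequality, each constraint fails with probability at most $2e^{-2\eta^2d}\le2e^{-8d^{3/4}}$.

There are $O_K(d^3)$ constraints in (C3) and (C4), so a union bound finishes the proof. ∎

Assume from now on that this event holds. Fix a pseudo-expectation, and let $\Delta=\mathcal X-\mathcal T$. Identities are understood modulo (C1). Every inequality below has a certificate of degree bounded in terms of $K$, and $L(K)$ is chosen to exceed these degrees.

**Elementary rules.** The relation $\preceq$ is preserved by addition and by multiplication with a polynomial $\succeq0$. Cauchy–Schwarz holds for $\preceq$ by Lagrange's identity. Iterating it and $2fh\preceq f^2+h^2$ gives, for $n$ a power of two,
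$$(\mathbb E_if_i)^n\preceq\mathbb E_if_i^n,\qquad \prod_{i=1}^nf_i^2\preceq\frac1n\sum_{i=1}^nf_i^{2n}.\tag{4}$$

Define $\|f\|_N=(\tilde{\mathbb E}f^N)^{1/N}$. It obeys three rules.

- **(N1)** $\|\mathbb E_if_i\|_N\le\max_i\|f_i\|_N$, by (4). Hence a sum of $n$ terms has norm at most $n$ times the largest norm of a term.
- **(N2)** If $f^2\preceq h^2$, then $\|f\|_N\le\|h\|_N$, by repeated squaring. This applies when $-h\preceq f\preceq h$. It also gives $\|qf\|_N\le c\|f\|_N$ when $q^2\preceq c^2$ for a number $c\ge0$.
- **(N3)** $\|fh\|_N\le\max(\|f^2\|_N,\|h^2\|_N)$. This follows from $\pm2fh\preceq f^2+h^2$, (N2) and (N1).

Let $R_k$ be $P_k$ or $Q_k$. Then $\sum_uR_k(y,u)^2=R_k(y,y)\preceq\kappa/d$. Cauchy–Schwarz gives, for any array $f$ of polynomials,
$$\big(dR_k(y,u)\big)^2\preceq\kappa^2,\qquad (R_kf)(x)^2\preceq\kappa\,\mathbb E_uf(x^{k\to u})^2 .\tag{5}$$
For the first bound, write $R_k(y,u)=\sum_zR_k(y,z)R_k(u,z)$.

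Since $I-P_l$ annihilates $\mathcal T$ and $I-Q_m$ annihilates $\mathcal X$,
$$(I-P_l)(I-Q_m)\Delta=0\qquad(l\ne m).\tag{6}$$

We measure the error on entries, on slices and globally:
$$M=\max_x\|\Delta(x)^2\|_N,\qquad S=\max_\Sigma\|\mathbb E_\Sigma\Delta^2\|_N,\qquad G=\|\mathbb E\Delta^2\|_N .$$
These numbers are finite, and $G\le S$ by (N1).

**Lemma 5.** $M\le(2K+1)^2\kappa^KS$.

*Proof.* Since $\mathcal X=Q_1\cdots Q_K\mathcal X$, telescoping gives
$$\Delta=Q_1\cdots Q_K\Delta+\sum_{j=1}^KQ_1\cdots Q_{j-1}(Q_j-I)\mathcal T .$$
The tensor $(Q_j-I)\mathcal T$ equals $(I-Q_j)\Delta$ and is fixed by $P_{j+1},\dots,P_K$. Therefore
$$\Delta=Q_1\cdots Q_K\Delta+\sum_{j=1}^KQ_1\cdots Q_{j-1}(I-Q_j)P_{j+1}\cdots P_K\Delta .$$
Expanding $I-Q_j$ leaves $2K+1$ terms. Each applies projectors to $\Delta$ in all modes, or in all modes but one. By (5), the square of a term at $x$ is $\preceq\kappa^K\mathbb E\Delta^2$ in the first case. In the second it is $\preceq\kappa^{K-1}\mathbb E_\Sigma\Delta^2$ for a slice $\Sigma$ through $x$. Now apply Cauchy–Schwarz to the sum, followed by (N2) and (N1). ∎

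The next two lemmas bound the error terms of (3) when $F=\Delta^2$. In both, $v$ is a product of $O_K(1)$ true or variable pattern arrays, each omitting a coordinate of $J$.

**Lemma 6.** *Let $|J|\ge2$, and let $g$ be one of the arrays in (C3), for the true or the variable pattern. Then*
$$\|\mathbb E[g\,v\,\Delta^2]\|_N\le9\kappa^4\eta M .$$
*The same bound holds for the average over a slice $\{x_j=i\}$ with $j\notin J$.*

*Proof.* By (N1) we may fix all coordinates outside $J$. Relabel so that $J=\{1,\dots,k\}$.

First let $f_1,\dots,f_k$ be arrays of polynomials such that $f_l$ omits $l$. For $0\le h\le k$, set
$$Z_h=\mathbb E\prod_{\omega\in\{0,1\}^h}\Big(g\prod_{l>h}f_l\Big)(x_1^{\omega_1},\dots,x_h^{\omega_h},x_{h+1},\dots,x_k).$$
Then $Z_0=\mathbb E[g\prod_lf_l]$ and $Z_k=\square(g)$. For $h\ge1$, $Z_h$ is an average of squares.

In $Z_{h-1}$, the $2^{h-1}$ copies of $f_h$ do not depend on $x_h$. Take them outside the average over $x_h$ and apply Cauchy–Schwarz in the remaining indices. The second inequality in (4) then gives
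$$Z_{h-1}^2\preceq\big(\mathbb Ef_h^{2^h}\big)Z_h .$$
Chaining these inequalities, and using (4) and (C3), we obtain
$$Z_0^N\preceq\square(g)^{N/2^k}\prod_{h}\big(\mathbb Ef_h^{2^h}\big)^{N/2^h}\preceq\eta^N\prod_h\mathbb Ef_h^N .$$
The last product is the average of $\big(\prod_hf_h(x^{(h)})\big)^N$ over independent indices $x^{(1)},\dots,x^{(k)}$. Hence
$$\Big\|\mathbb E\Big[g\prod_lf_l\Big]\Big\|_N\le\eta\max_{x^{(1)},\dots,x^{(k)}}\Big\|\prod_lf_l(x^{(l)})\Big\|_N .\tag{7}$$

Next, (6) gives $\Delta=(P_1+Q_2-P_1Q_2)\Delta$. Explicitly, $\Delta(x)$ is the average over $u,u'\in[d]$ of
$$dP_1(x_1,u)\,\Delta(x^{1\to u})+dQ_2(x_2,u')\,\Delta(x^{2\to u'})-d^2P_1(x_1,u)Q_2(x_2,u')\,\Delta(x^{1\to u,\,2\to u'}).$$
Thus $v\Delta^2$ is a signed sum of nine averages of products. Each product consists of Boolean factors, at most four entries of $dP_1$ or $dQ_2$, and two entries of $\Delta$.

Once the auxiliary indices are fixed, every factor omits a coordinate of $J$. We can therefore group the factors into $f_1,\dots,f_k$. By (5), (N2) and (N3), the maximum in (7) is at most $\kappa^4M$. Rule (N1) completes the proof. ∎

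**Lemma 7.** *Let $\Sigma=\{x_j=i\}$ and $J=\{l\}$ with $l\ne j$. Let $g=b^\Sigma_J-\pi^\Sigma_J$, for the true or the variable pattern. For every $0<\theta\le1$,*
$$\|\mathbb E_\Sigma[g\,v\,\Delta^2]\|_N\le C\big(\kappa^2\eta M+\theta S+\kappa G/\theta\big).$$

*Proof.* Take $(R,R')=(P,Q)$ for the true pattern and $(R,R')=(Q,P)$ for the variable pattern. Put $A=R_l\Delta$ and $B=\Delta-A$.

By (6), $B=(I-R_l)R_j'\Delta$. The matrix $R_l$ is symmetric and idempotent, and it acts within $\Sigma$. Pythagoras' identity and (5) give
$$\mathbb E_\Sigma B^2\preceq\mathbb E_\Sigma(R'_j\Delta)^2\preceq\kappa\,\mathbb E\Delta^2 .\tag{8}$$

Let $H(u,u')=\mathbb E_y\,g(y)\,d^2R_l(y,u)R_l(y,u')$. By (C4) or Lemma 4, $H(u,u')^2\preceq\eta^2\kappa^4$. Since $v$ omits $l$, averaging over $x_l$ first yields
$$\mathbb E_\Sigma[gvA^2]=\mathbb E_{x\in\Sigma}\,\mathbb E_{u,u'}\,v(x)H(u,u')\,\Delta(x^{l\to u})\Delta(x^{l\to u'}).$$
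Its norm is at most $\kappa^2\eta M$ by (N1)–(N3).

Finally, $\Delta^2-A^2=2\Delta B-B^2$ and $-1\preceq gv\preceq1$. Hence
$$\pm gv\,(\Delta^2-A^2)\preceq\theta\Delta^2+(1+1/\theta)B^2 .$$
Average over $\Sigma$, and apply (8), (N2) and (N1). ∎

**Completion of the proof.** We have $\Delta^2\preceq2(\mathcal X-\mathcal Y)^2+2(\mathcal Y-\mathcal T)^2$. By (C2) and Assumption 2,
$$\mathbb E_\Sigma[ww^*\Delta^2]\preceq4\sigma^2$$
on every slice. The same bound therefore holds for the global average.

Apply Lemma 3 on $[d]^K$ with $F=\Delta^2$ and the arrays $a_J,a_J^*$ for $|J|\ge2$. The left side of (3) is a sum of squares, so (N2) applies. With (N1) and Lemma 6 we get
$$G\le C(\sigma^2+\kappa^4\eta M).\tag{9}$$

Next apply Lemma 3 on each slice, with the merged arrays (2). Condition (E) guarantees $\pi_J^\Sigma\ge1/2+\varepsilon$. Lemma 6 handles the terms with $|J|\ge2$, and Lemma 7 those with $|J|=1$. Thus
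$$S\le C\big(\sigma^2+\kappa^4\eta M+\theta S+\kappa G/\theta\big),$$
where $C\ge1$ does not depend on $\theta$. Choose $\theta=1/(2C)$ and absorb the term $\theta S$. Substituting (9) and Lemma 5 gives, with a new constant,
$$S\le C\kappa\sigma^2+C\kappa^{K+5}\eta S .$$
The hypothesis on $d$ makes the coefficient of $S$ on the right at most $1/2$. Hence $S\le C\kappa\sigma^2$. Lemma 5 now gives $M\le C\kappa^{K+1}\sigma^2$, and (9) gives $G\le C\sigma^2$.

Every pseudo-expectation satisfies $(\tilde{\mathbb E}f)^2\le\tilde{\mathbb E}f^2$, and so $\tilde{\mathbb E}f\le\|f\|_N$. Since $\hat{\mathcal T}-\mathcal T=\tilde{\mathbb E}\Delta$,
$$\|\hat{\mathcal T}-\mathcal T\|_\infty^2\le M,\qquad \frac1D\|\hat{\mathcal T}-\mathcal T\|_F^2\le G .\qquad∎$$

**Finite precision.** Suppose that a bound on $\|\mathcal T\|_\infty$ is known, and scale it to $1$. Clip $\mathcal Y$ to $[-1,1]$, which preserves Assumption 2, and add the constraints $\mathcal X(x)^2\le1$. All variables are now bounded. The ellipsoid method satisfies the SDP constraints to accuracy $\zeta$ in time polynomial in the input length and $\log(1/\zeta)$. The certificates above have polynomially many terms with polynomially bounded coefficients. The two error bounds therefore hold with an additional term $Cd^{O_K(1)}\zeta^{1/N}$.

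### A.4 Proof of Theorem 3

(a) Choose uniformly random $t$-subsets $A_1,\dots,A_K\subseteq[d]$, independently of the pattern. Let $U_k$ be an orthonormal basis matrix for the range of $P_k$. It has $\operatorname{tr}P_k\le\kappa$ columns. By Lemma 2, with probability at least $1-K\kappa e^{-t/(8\kappa)}$,
$$\lambda_{\min}\big(U_k[A_k]^\top U_k[A_k]\big)\ge t/(2d)\quad\text{for all }k,\tag{10}$$
where brackets denote restriction to rows.

Given an index $x$, enlarge $A_k$ to a set $A_k'$ of size $t+1$ that contains $x_k$. By (10), the projector onto the column space of $U_k[A_k']$ has diagonal entries at most $2\kappa/t\le4\kappa/(t+1)$. This space contains the mode-$k$ fibers of the restriction of $\mathcal T$ to $\prod_kA_k'$. Passing to a subspace cannot increase the diagonal of a projector, so the restriction is $4\kappa$-incoherent.

Conditionally on the index sets, the restricted pattern obeys Assumption 1 with side length $t+1$. Theorem 2 recovers the whole subtensor, including $\mathcal T(x)$, except with probability $e^{-\sqrt t}$. The two failure probabilities sum to at most $\delta$ when $C$ is large enough.

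(b) Keep the same sets $A_k$, and run (a) for each $x=(i,\dots,i)$ with $i\in[d]$. With probability at least $1-1/d$, (10) holds and all runs succeed.

The runs give the core $\mathcal T[A_1,\dots,A_K]$. They also give the $d\times t^{K-1}$ matrix $F_k$ of mode-$k$ fibers whose other indices lie in the sets $A_l$. By (10), every $U_l[A_l]$ has full column rank. Hence $F_k=U_kW_k$ with $W_k$ of full row rank, and
$$V_k:=F_k\,F_k[A_k]^\dagger=U_k\,U_k[A_k]^\dagger .$$
This matrix reconstructs any vector in the range of $U_k$ from its restriction to $A_k$. Therefore
$$\mathcal T=\mathcal T[A_1,\dots,A_K]\times_1V_1\times_2\cdots\times_KV_K .\qquad∎$$

### A.5 Proofs of Theorems 4 and 5

**Theorem 4(a).** Let $\mathcal T$ be $\mathbf 1$ or $-\mathbf 1$ with equal probability. Negate each corrupted cell of type $J$ independently with probability $1/(2\rho_J)\le1$, and change nothing else. For either tensor, the cells of type $J$ then carry independent uniform signs. So $\mathcal Y$ is independent of $\mathcal T$, and each estimated entry is wrong with probability at least $1/2$.

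**Theorem 4(b).** Let $\Sigma=\{x_j=1\}$. Let $\mathcal T$ equal $1$ outside $\Sigma$ and a single uniform random sign on $\Sigma$. Both possible tensors have rank one and are $1$-incoherent.

The sets obtained by fixing $x_J$ partition $\Sigma$. Those with $b_J^{\Sigma*}(x_J)=0$ consist of corrupted entries, and they occur independently with probability $1-\pi_J^\Sigma\ge1/2$. Negate each of them independently with probability $1/(2(1-\pi_J^\Sigma))$. The parts of $\Sigma$ now carry independent uniform signs, and $\mathcal Y=1$ elsewhere. Again $\mathcal Y$ is independent of $\mathcal T$.

**Theorem 4(c).** We first show that every tensor depending only on $x_J$ has TR rank at most $2d^{(|J|-1)/2}$. Choose one mode of $J$ as a hub, and let $h=\lfloor(|J|-1)/2\rfloor$. The bonds on one side of the hub carry the indices of the next $h$ modes of $J$. The bonds on the other side carry those of the previous $h$ modes. If one mode remains, write its index as two digits in base $\lceil\sqrt d\rceil$ and send one digit each way. All cores except the hub are $0/1$ consistency checks, and the hub stores the values. Each bond has size at most $2d^{(|J|-1)/2}$.

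Now give the cells of type $J$ independent uniform signs, and set the corrupted cells of that type to zero. Conditionally on $\mathcal Y$, the erased signs are uniform. The expected fraction of wrong entries is at least $\rho_J/2$.

In all three cases, the bound for a random $\mathcal T$ implies the same bound for some fixed $\mathcal T$. ∎

**Theorem 5.** Convexity and sign invariance make $\Phi$ nondecreasing in the absolute value of each entry. Averaging over all cyclic shifts gives
$$\Phi(\mathcal Z)\ge\Phi\big((\mathbb E|\mathcal Z|)\mathbf 1\big),\qquad \Psi(\mathcal X)\ge\Psi\big((\mathbb E\mathcal X)\mathbf 1\big).$$

Suppose that $\mathcal X$ has finite objective value and $\mathbb E|\mathcal X-\mathbf 1|<\beta-1/2$. Then $\mathbb E|\mathcal Y-\mathcal X|>1/2$ and $m:=\mathbb E\mathcal X>1/2$. Since $\mathcal Y$ takes only the values $0$ and $1$,
$$\Phi(\mathcal Y-\tfrac12\mathbf 1)=\Phi(\tfrac12\mathbf 1)\le\Phi(\mathcal Y-\mathcal X).$$
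Moreover, $0<\Psi(\mathcal X)<\infty$ and $\Psi(0)=0$, so
$$\Psi(\tfrac12\mathbf 1)\le\frac{\Psi(m\mathbf 1)}{2m}\le\frac{\Psi(\mathcal X)}{2m}<\Psi(\mathcal X).$$
Thus $\tfrac12\mathbf 1$ has a strictly smaller objective value, and $\mathcal X$ is not a minimizer. ∎
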